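\documentclass[reprint,aps,prl,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\CG}{\mathcal{C}}
\newcommand{\Sym}{\mathsf{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal convergence rates for tensor-reduced atomic density representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tensor reduction replaces the product basis of the Atomic Cluster Expansion (ACE) by $K$ uncoupled channels. With random weights, its root-mean-square approximation error was conjectured to fall as $K^{-1/2}$. We determine how far this rate can be improved. We consider linear models of fixed correlation order $\nu\ge2$ with a fixed radial and angular basis, and measure the error relative to the Euclidean norm of the ACE coefficients. The worst case is taken over targets, over numbers of chemical elements, and over datasets whose features have bounded mean square. For weights chosen independently of the target, the optimal rate is $K^{-1/2}$. For fitted weights it is $K^{-\nu/(2\nu-2)}$, which is $K^{-1}$ for the power spectrum and $K^{-3/4}$ for the bispectrum. This rate is attained by a nested random sketch in which one factor of each channel is fitted, so training remains a linear least-squares problem. The same sketch attains the optimal rate under every power-law bound on the feature spectrum. The matching lower bounds allow all weights to be optimised, and come from alloy environments with only $\nu$ neighbours.
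\end{abstract}

\maketitle

Many machine-learned interatomic potentials describe an atom through the correlations of its neighbour density. The SOAP power spectrum~\cite{soap} uses correlation order $\nu=2$, the bispectrum uses $\nu=3$, and the Atomic Cluster Expansion (ACE)~\cite{ace,dusson} provides a basis at every order. With $S$ chemical elements and $N$ radial functions, this basis has of order $(NS)^\nu$ members, so models for chemically diverse systems have to be compressed.

One approach embeds the elements and radial functions in $K$ channels and keeps all $K^\nu$ products~\cite{willatt,gubaev}. Darby \emph{et al.}~\cite{darby} showed that one can instead multiply channel by channel, which leaves $K$ products. This tensor reduction underlies MACE~\cite{mace}. Its cost is linear in $K$, and there are physical arguments that a small $K$ suffices~\cite{lysogorskiy}. For random weights, Ref.~\cite{darby} conjectured that the $K^{-1/2}$ error bounds of compressed least-squares regression~\cite{maillard,kaban} carry over. Random sketches of this product form are now well understood~\cite{ahle,camano,beretta}. Less is known about fitted weights. The dimension-free bounds that we know of for tensors of given Euclidean norm again give $K^{-1/2}$~\cite{vega,ergur}, and so show no benefit from fitting.

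In this paper we find the best possible rate in both cases. We construct $K$ channels, each with a single fitted factor, that meet on every dataset the error bound of order $K^{\nu/(\nu-1)}$ random channels. We then construct alloy environments on which optimising all the weights improves this by at most a constant factor. Table~\ref{tab:rates} collects the results. Complete proofs are in the Supplemental Material.

We first fix notation. Let $a=(z,n,l)$ combine the element, the radial index and the angular degree $l\le L$, so that $a$ takes $d=SN(L+1)$ values. With bounded radial functions $R_n$ and real spherical harmonics, the ACE features of an atom are
\begin{align}
A_{am}&=\sum_j \delta_{zZ_j}R_n(r_j)Y_l^m(\hat{\bm r}_j),\\
B_{\bm a\eta}&=\sum_{\bm m}\CG^{\bm l\eta}_{\bm m}\prod_{t=1}^\nu A_{a_tm_t}.
\end{align}
Here $j$ runs over the neighbours, and $\eta$ labels orthonormal $\mathrm O(3)$-invariant couplings. We keep all orderings of $\bm a$ and call $t$ a slot. Let $H$ be the largest number of couplings for any $\bm l$, and set $B_{\bm a\eta}=0$ when a coupling is absent. Then $B$ consists of $H$ tensors in $(\R^d)^{\otimes\nu}$. For $\nu\le3$ we have $H=1$, and in general $H$ depends only on $\nu$ and $L$.

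The target is a linear ACE model $\varphi=\ip{c}{B}$ of one order $\nu\ge2$. Sums over orders can be treated term by term. A \emph{$K$-channel model} is $\hat\varphi=\ip{\hat c}{B}$ with
\begin{equation}
\hat c_{\bm a\eta}=\sum_{k=1}^K\lambda_{k\bm l\eta}\prod_{t=1}^\nu W^{tk}_{a_t}.
\label{eq:model}
\end{equation}
It is evaluated from the embedded densities $\sum_{zn}W^{tk}_{znl}A_{znlm}$ without forming $B$. This is the tensor sketch of Ref.~\cite{darby}, with $l$-dependent weights as in the supplement of that paper. If $W^{tk}$ does not depend on $t$, it is the tensor decomposition.

Let $x$ be a random row of the ACE design matrix. It may be $B$ itself, a sum over atoms for a total energy, or a derivative for a force. Its distribution may be a finite dataset or any law with finite second moments. The mean-square approximation error is
\begin{equation}
\err=\ip{c-\hat c}{\Sigma(c-\hat c)},\qquad \Sigma=\E\,xx^T .
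\end{equation}
We write $\sigma_1\ge\sigma_2\ge\dots$ for the eigenvalues of $\Sigma$, and $\tau_M=\sum_{j>M}\sigma_j$ for its spectral tail. Thus $\tau_0=\E\|x\|^2$. All unlabelled norms are Euclidean (Frobenius), and $C_\nu$ denotes a constant depending only on $\nu$.

\begin{table*}[t]
\caption{Worst-case number of features per angular coupling needed for root-mean-square error $\varepsilon\|c\|$, with $\nu$ and the radial and angular basis fixed and $S$ unrestricted. The last column assumes Eq.~\eqref{eq:decay}. For $\nu\ge4$, the last row refers to symmetric $c$.}
\label{tab:rates}
\begin{tabular}{l@{\qquad}l@{\qquad}c@{\qquad}c}
\toprule
Representation & Weights & Bounded $\tau_0$ & Decay exponent $\beta$\\
\midrule
Embedding with full product & all fitted & $\Omega(\varepsilon^{-\nu})$ & $\Omega(\varepsilon^{-\nu/\beta})$\\
Tensor sketch & all frozen & $\Theta(\varepsilon^{-2})$ & $\Theta(\varepsilon^{-2/\beta})$\\
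Tensor sketch & one slot per channel fitted & $\Theta(\varepsilon^{-2+2/\nu})$ & $\Theta(\varepsilon^{-(2-2/\nu)/\beta})$\\
Tensor sketch & all fitted & $\Theta(\varepsilon^{-2+2/\nu})$ & $\Theta(\varepsilon^{-(2-2/\nu)/\beta})$\\
Tensor decomposition & all fitted & $\Theta(\varepsilon^{-2+2/\nu})$ & $\Theta(\varepsilon^{-(2-2/\nu)/\beta})$\\
\bottomrule
\end{tabular}
\end{table*}

If the weights are frozen at independent Gaussian values and only $\lambda$ is fitted, a standard moment calculation gives
\begin{equation}
\E\,\err\le 3^\nu\,\|c\|^2\,\tau_0/K .
\label{eq:frozen}
\end{equation}
This is the conjectured bound for the approximation error, and it is our baseline.

To improve on it, call a channel \emph{open} if $\nu-1$ of its weight vectors are frozen and the remaining one is fitted. Each open channel serves one coupling $\eta$, for which we set $\lambda_{k\bm l\eta}=1$. Its possible coefficients form the linear space
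\begin{equation}
g_1\otimes\dots\otimes g_{t-1}\otimes\R^d\otimes g_{t+1}\otimes\dots\otimes g_\nu .
\end{equation}
Fitting $K$ open channels is therefore a linear least-squares problem in $Kd$ unknowns. After fitting, they cost no more to evaluate than any other $K$ channels.

\begin{theorem}\label{thm:upper}
Let $\nu\ge2$ and $M\ge1$ be integers, and let $0<\delta\le1/2$. There is a random family of
\begin{equation}
K\le C_\nu H\,M^{1-1/\nu}\log(1/\delta)
\label{eq:K}
\end{equation}
open channels, drawn without knowledge of $c$ or $\Sigma$, with the following property. For each $c$ and $\Sigma$, with probability at least $1-\delta$, the least-squares fit satisfies
\begin{equation}
\err\le\|c\|^2\,\tau_M/M .
\label{eq:main}
\end{equation}
If $\nu\le3$, or if $c$ is symmetric in $a_1,\dots,a_\nu$, then some tensor decomposition with $2^{\nu-1}K$ channels also satisfies Eq.~\eqref{eq:main}.
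\end{theorem}

Equation~\eqref{eq:K} involves neither $S$ nor $N$, and for $\nu\le3$ it does not involve $L$. The last statement needs a restriction on $c$ because the tensor decomposition is incomplete for $\nu\ge4$, as shown in the Erratum to Ref.~\cite{darby}. For the fully frozen Gaussian sketch, our argument gives Eq.~\eqref{eq:main} with $C_\nu M\log(1/\delta)$ channels, in line with the low-rank approximation bounds of Ref.~\cite{camano}.

Equation~\eqref{eq:main} can also be compared with principal component analysis. The best choice of $M$ linear features has worst-case error $\sigma_{M+1}\|c\|^2$. If $\sigma_j$ is of order $j^{-\beta}$ with $\beta>1$, then $\tau_M/M$ is of the same order as $\sigma_{M+1}$. In that case $K$ open channels match of order $K^{\nu/(\nu-1)}$ principal components of the full basis.

The mechanism is clearest for $\nu=2$, where $c$ is a matrix. For each slot, draw $q$ standard Gaussian vectors $g_{ti}$ and put $P_t=q^{-1}\sum_i g_{ti}g_{ti}^T$. The matrix
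\begin{equation}
\hat c=P_1c+cP_2-P_1cP_2
\label{eq:boolean}
\end{equation}
uses $2q$ open channels, and its error factorises as
\begin{equation}
c-\hat c=(\Id-P_1)\,c\,(\Id-P_2).
\end{equation}
Each factor has mean zero and contributes $2/q$ to the variance of a prediction. Hence $\E\,\err\le16\|c\|^2\tau_0/K^2$ with $K=2q$. The tensor $\hat c$ can be far from $c$ in norm, although each individual prediction is likely to be accurate.

Equation~\eqref{eq:boolean} is a random version of the Boolean sum used in blending interpolation~\cite{gordon}. The exponent at $\nu=2$ is also familiar from the Barvinok--Pataki theorem~\cite{barvinok,pataki}, by which a feasible semidefinite system of $M$ equations has a solution of rank $\mathcal O(\sqrt M)$.

For higher $\nu$ we expand $\Id-\bigotimes_t(\Id-P_t)$ and compress each resulting slice of $c$ recursively, with fresh random vectors. There are of order $q^j$ slices with $j$ contracted slots. Each needs of order $q^{\nu-j-1}$ channels to reach variance of order $q^{-(\nu-j)}$. Their errors are conditionally independent, so averaging supplies a further factor $q^{-j}$. Every level therefore costs $\mathcal O(q^{\nu-1})$ channels and contributes variance $\mathcal O(q^{-\nu})$. Combining sketches of geometrically decreasing size then replaces $\tau_0$ by $\tau_M$.

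The same construction gives a guarantee that needs no data distribution.

\begin{theorem}\label{thm:uniform}
Fix $\nu\ge2$, the radial and angular basis, and a maximum number of neighbours. For every $S$, every $c$ and every $K\ge2$, there is a $K$-channel model such that
\begin{equation}
|\varphi-\hat\varphi|\le C\,\|c\|\,(\log K)^{\nu}\,K^{-\nu/(2\nu-2)}
\end{equation}
on all such environments. The constant $C$ is independent of $S$, $c$ and $K$.
\end{theorem}

We now turn to lower bounds. For $\beta\ge1$, consider the datasets satisfying
\begin{equation}
\tau_M\le b\,(M+1)^{1-\beta}\quad\text{for all }M\ge0 .
\label{eq:decay}
\end{equation}
For $\beta=1$ this says only that $\E\|x\|^2\le b$. On this class, Theorem~\ref{thm:upper} gives $\err=\mathcal O(\|c\|^2K^{-\beta\nu/(\nu-1)})$, and the frozen sketch gives $\mathcal O(\|c\|^2K^{-\beta})$.

\begin{theorem}\label{thm:lower}
Fix $\nu\ge2$, $\beta\ge1$ and the radial and angular basis, with $R_1$ nonzero at some positive radius. There are constants $b,\gamma>0$ such that, for every $K\ge1$, each statement below holds for some $S$ and some distribution of environments. The environments have at most $\nu$ neighbours, and $x=B$ satisfies Eq.~\eqref{eq:decay}.

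(a) There is a symmetric $c\ne0$ for which every $K$-channel model has
\begin{equation}
\err\ge\gamma\,\|c\|^2K^{-\beta\nu/(\nu-1)} .
\end{equation}

(b) For any probability law of frozen weights, there is a symmetric $c\ne0$ for which, with probability at least $3/4$, every choice of $\lambda$ gives $\err\ge\gamma\|c\|^2K^{-\beta}$. This remains true if $W^{tk}_{znl}=U^{tk}_zV^{tk}_{nl}$ and only $U$ is frozen.

(c) There is a symmetric $c\ne0$ for which every linear model in the full order-$\nu$ product of $K$ embedded channels $\sum_{zn}W^k_{zn}A_{znlm}$ has $\err\ge\gamma\|c\|^2K^{-2\beta}$, whatever the weights.
\end{theorem}

The examples consist of $\nu$ fixed sites around the central atom, each with its own list of possible elements. Part (a) needs only $S=\mathcal O(K^{1/(\nu-1)})$ elements. It shows that nonlinear optimisation of all the weights cannot improve the exponent reached by our linear fit. At $\beta=1$ it also shows that Theorem~\ref{thm:uniform} is sharp up to the logarithm.

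Part (b) covers a single MACE layer with random element weights and learned radial weights. Ref.~\cite{darby} found this choice almost as accurate as full optimisation on the HME21 dataset, and our result shows that this cannot hold for all targets. Part (c) gives a worst-case reason to prefer channel-wise products. For $\nu\ge3$, even an optimised embedding needs asymptotically more features than a frozen tensor sketch.

In conclusion, the optimal element-independent rate for tensor reduction is $K^{-1/2}$ with frozen weights and $K^{-\nu/(2\nu-2)}$ with fitted weights. One fitted factor per channel is enough to attain the latter. The saving is in channels, and hence in evaluation cost, rather than in fitted parameters. Our results concern approximation relative to $\|c\|$, which may itself grow with $S$, and they do not address estimation from noisy data. We have not optimised the constants: at $\nu=3$, our explicit bound overtakes Eq.~\eqref{eq:frozen} at about $2000$ channels. How least-squares fits of open channels perform at smaller sizes remains to be tested.

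\begin{thebibliography}{99}
\bibitem{soap} A. P. Bart\'ok, R. Kondor, and G. Cs\'anyi, Phys. Rev. B \textbf{87}, 184115 (2013).
\bibitem{ace} R. Drautz, Phys. Rev. B \textbf{99}, 014104 (2019).
\bibitem{dusson} G. Dusson \emph{et al.}, J. Comput. Phys. \textbf{454}, 110946 (2022).
\bibitem{willatt} M. J. Willatt, F. Musil, and M. Ceriotti, Phys. Chem. Chem. Phys. \textbf{20}, 29661 (2018).
\bibitem{gubaev} K. Gubaev, E. V. Podryabinkin, G. L. W. Hart, and A. V. Shapeev, Comput. Mater. Sci. \textbf{156}, 148 (2019).
\bibitem{darby} J. P. Darby, D. P. Kov\'acs, I. Batatia, M. A. Caro, G. L. W. Hart, C. Ortner, and G. Cs\'anyi, \emph{Tensor-reduced atomic density representations}, arXiv:2210.01705, with appended Erratum.
\bibitem{mace} I. Batatia, D. P. Kov\'acs, G. N. C. Simm, C. Ortner, and G. Cs\'anyi, Adv. Neural Inf. Process. Syst. \textbf{35} (2022).
\bibitem{lysogorskiy} Y. Lysogorskiy, A. Bochkarev, and R. Drautz, \emph{Efficient machine learning interatomic potentials}, arXiv:2611.22444.
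\bibitem{maillard} O.-A. Maillard and R. Munos, Adv. Neural Inf. Process. Syst. \textbf{22} (2009).
\bibitem{kaban} A. Kab\'an, \emph{New bounds on compressive linear least squares regression}, Proc. AISTATS (2014).
\bibitem{ahle} T. D. Ahle \emph{et al.}, \emph{Oblivious sketching of high-degree polynomial kernels}, Proc. SODA (2020).
\bibitem{camano} C. Cama\~no, E. N. Epperly, R. A. Meyer, and J. A. Tropp, \emph{Faster linear algebra algorithms with structured random matrices}, arXiv:2508.21189.
\bibitem{beretta} L. Beretta and C. Musco, \emph{A tight analysis of Khatri-Rao oblivious subspace embeddings}, arXiv:2608.28094.
\bibitem{vega} W. F. de la Vega, M. Karpinski, R. Kannan, and S. Vempala, \emph{Tensor decomposition and approximation schemes for constraint satisfaction problems}, Proc. STOC (2005).
\bibitem{ergur} A. A. Erg\"ur, J. Rebollo Bueno, and P. Valettas, \emph{Approximate real symmetric tensor rank}, arXiv:2207.12529.
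\bibitem{gordon} W. J. Gordon, SIAM J. Numer. Anal. \textbf{8}, 158 (1971).
\bibitem{barvinok} A. I. Barvinok, Discrete Comput. Geom. \textbf{13}, 189 (1995).
\bibitem{pataki} G. Pataki, Math. Oper. Res. \textbf{23}, 339 (1998).
\bibitem{anderson} W. N. Anderson, Jr., SIAM J. Appl. Math. \textbf{20}, 520 (1971).
\bibitem{bach} F. Bach, J. Mach. Learn. Res. \textbf{18}(21), 1 (2017).
\bibitem{janson} S. Janson, \emph{Gaussian Hilbert Spaces} (Cambridge University Press, 1997), Chap.~5.
\bibitem{warren} H. E. Warren, Trans. Amer. Math. Soc. \textbf{133}, 167 (1968).
\end{thebibliography}

\clearpage
\onecolumngrid
\section*{Supplemental Material}

\subsection{Gaussian Moments and the Frozen Sketch}

We use two standard moment bounds. First, for a standard Gaussian vector $g$ and any matrix $X$,
\[
\E\|X^Tg\|^4=\|X\|^4+2\|XX^T\|^2\le3\|X\|^4 .
\]
Let $x_g$ denote the contraction of a tensor $x$ with independent standard Gaussian vectors in $j$ of its slots. Applying the bound one slot at a time gives $\E\|x_g\|^4\le3^j\|x\|^4$. If $c$ is contracted with the same vectors, the Cauchy--Schwarz inequality gives
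\begin{equation}
\E\,\|x_g\|^2\|c_g\|^2\le3^j\|x\|^2\|c\|^2 .
\label{eq:fourth}
\end{equation}

Second, let $P_t=q^{-1}\sum_{i=1}^qg_{ti}g_{ti}^T$, with all $g_{ti}$ independent standard Gaussian vectors. Then $\E P_t=\Id$, and for any square matrix $X$,
\[
\E\ip{\Id-P_t}{X}^2=q^{-1}\operatorname{Var}(g^TXg)\le(2/q)\|X\|^2 .
\]
So $\Id-P_t$, viewed as a vector, has a second-moment matrix of operator norm at most $2/q$. The second-moment matrix of a tensor product of independent vectors is the tensor product of their second-moment matrices. Testing against $xc^T$ gives
\begin{equation}
\E\Big\langle x,\bigotimes_{t=1}^\nu(\Id-P_t)\,c\Big\rangle^2\le(2/q)^\nu\|x\|^2\|c\|^2 .
\label{eq:product}
\end{equation}

To prove Eq.~\eqref{eq:frozen}, let $w_k=W^{1k}\otimes\dots\otimes W^{\nu k}$ have independent standard Gaussian factors, and choose $\lambda_{k\bm l\eta}=\ip{c_\eta}{w_k}/K$. Then $\ip{x}{\hat c}$ is the average of the $K$ independent variables $\sum_\eta\ip{c_\eta}{w_k}\ip{x_\eta}{w_k}$. Each has mean $\ip xc$. Regarding $\eta$ as an uncontracted slot, Eq.~\eqref{eq:fourth} bounds its second moment by $3^\nu\|x\|^2\|c\|^2$. Averaging over $x$ proves the bound for this $\lambda$, and fitting can only lower the error.

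\subsection{The Nested Sketch}

Define $\kappa_1=1$ and $\omega_1=0$, and for $\nu\ge2$ set
\begin{equation}
\kappa_\nu=\sum_{j=1}^{\nu-1}\binom\nu j\kappa_{\nu-j},\qquad
\omega_\nu=2^\nu+\sum_{j=1}^{\nu-1}\binom\nu j3^j\omega_{\nu-j}.
\end{equation}
Thus $(\kappa_2,\omega_2)=(2,4)$ and $(\kappa_3,\omega_3)=(9,44)$.

\begin{lemma}\label{lem:nested}
For all integers $\nu,q,d\ge1$ there is a random linear map $Q_\nu$ on $(\R^d)^{\otimes\nu}$ with the following properties.
\begin{enumerate}
\item[(i)] Its range lies in the span of at most $\kappa_\nu q^{\nu-1}$ open channels.
\item[(ii)] Its entries are polynomials of degree at most $2\nu$ in independent standard Gaussian variables.
\item[(iii)] $\E Q_\nu=\Id$, and $\E\ip{x}{(Q_\nu-\Id)c}^2\le\omega_\nu q^{-\nu}\|x\|^2\|c\|^2$ for all $x$ and $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q_0$ be the scalar $1$, and let $Q_1=\Id$, whose range is one open channel. For $\nu\ge2$, draw $g_{ti}$ as above. For a nonempty set of slots $I$ and a tuple $\bm i\in\{1,\dots,q\}^I$, put $g_{I\bm i}=\bigotimes_{t\in I}g_{ti_t}$. Define
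\begin{equation}
Q_\nu=\sum_{I\ne\emptyset}\frac{(-1)^{|I|+1}}{q^{|I|}}\sum_{\bm i}g_{I\bm i}g_{I\bm i}^T\otimes Q^{I\bm i} .
\label{eq:Q}
\end{equation}
Here $Q^{I\bm i}$ is a copy of $Q_{\nu-|I|}$ acting on the slots outside $I$. These copies are independent of each other and of the $g_{ti}$. Property (ii) follows by induction.

For (i), a term with $|I|=j<\nu$ has its range in $\kappa_{\nu-j}q^{\nu-j-1}$ open channels. These are the channels of $Q^{I\bm i}$, extended by the frozen factors $g_{I\bm i}$. There are $\binom\nu jq^j$ such terms, so the total is $\kappa_\nu q^{\nu-1}$. A term with $|I|=\nu$ needs no new channel, because its range lies in one of those with $I=\{1,\dots,\nu-1\}$.

For (iii), replacing every $Q^{I\bm i}$ in Eq.~\eqref{eq:Q} by the identity gives $\Id-\bigotimes_t(\Id-P_t)$. Therefore
\[
Q_\nu-\Id=-\bigotimes_t(\Id-P_t)+\sum_{0<|I|<\nu}\frac{(-1)^{|I|+1}}{q^{|I|}}\sum_{\bm i}g_{I\bm i}g_{I\bm i}^T\otimes(Q^{I\bm i}-\Id).
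\]
The first term has mean zero. Conditionally on the $g_{ti}$, it is fixed, while the other terms are independent with mean zero. Hence $\E Q_\nu=\Id$, and all cross terms in the second moment vanish. By Eq.~\eqref{eq:product}, the induction hypothesis and Eq.~\eqref{eq:fourth},
\[
\E\ip{x}{(Q_\nu-\Id)c}^2\le\Big[\frac{2^\nu}{q^\nu}+\sum_{j=1}^{\nu-1}\binom\nu j\frac{q^j}{q^{2j}}\,\frac{\omega_{\nu-j}}{q^{\nu-j}}\,3^j\Big]\|x\|^2\|c\|^2=\frac{\omega_\nu}{q^\nu}\|x\|^2\|c\|^2 .\qedhere
\]
\end{proof}

Now apply an independent copy of $Q_\nu$ to each $c_\eta$. The variances add, and $\sum_\eta\|x_\eta\|^2\|c_\eta\|^2\le\|x\|^2\|c\|^2$. Every positive semidefinite matrix $\Gamma$ is a sum of matrices $xx^T$. So, with $H\kappa_\nu q^{\nu-1}$ open channels,
\begin{equation}
\E\ip{c-\hat c}{\Gamma(c-\hat c)}\le\omega_\nu q^{-\nu}\,\|c\|^2\tr\Gamma .
\label{eq:trace}
\end{equation}
For $\nu=3$ and $K=9q^2$, this reads $\E\,\err\le1188\,\|c\|^2\tau_0K^{-3/2}$.

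\subsection{From the Trace to the Spectral Tail}

For $\Gamma\succeq0$ write $\|c\|_\Gamma^2=\ip{c}{\Gamma c}$. For a subspace $V$, define the shorted operator $\Gamma/V$~\cite{anderson} by
\[
\ip{c}{(\Gamma/V)c}=\min_{v\in V}\|c-v\|_\Gamma^2 .
\]
Explicitly, $\Gamma/V=\Gamma^{1/2}(\Id-\Pi)\Gamma^{1/2}$, where $\Pi$ is the orthogonal projector onto $\Gamma^{1/2}V$. Thus $0\preceq\Gamma/V\preceq\Gamma$ and $(\Gamma/V)/V'=\Gamma/(V+V')$. The least-squares error over $V$ is $\ip{c}{(\Sigma/V)c}$.

For $\mu>0$ let $T_\mu(\Sigma)=\Sigma(\Sigma+\mu\Id)^{-1}$. Its trace is the effective dimension used in the analysis of random features~\cite{bach}. Diagonalising $\Sigma$ gives
\begin{equation}
\mu\ip{c}{T_\mu(\Sigma)c}=\min_y\big\{\|c-y\|_\Sigma^2+\mu\|y\|^2\big\},
\label{eq:ridge}
\end{equation}
with minimiser $y=T_\mu(\Sigma)c$. Exchanging the minimisations over $y$ and $v$ then shows that
\begin{equation}
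T_\mu(\Sigma/V)=T_\mu(\Sigma)/V .
\label{eq:commute}
\end{equation}

\begin{lemma}\label{lem:boost}
Suppose that for each $h\ge1$ there is a random subspace $V(h)$ such that
\begin{equation}
\E[\Gamma/V(h)]\preceq\frac{\tr\Gamma}{h}\,\Id\qquad\text{for all }\Gamma\succeq0 .
\label{eq:hyp}
\end{equation}
Given $\Delta\ge1$, let $J$ be the least integer with $3^{-J}\Delta\le1/2$, and put $h_j=192\cdot2^{-j}\Delta$. Let $V=V(h_0)+\dots+V(h_{J-1})$, with independent summands. If $\tr T_\mu(\Sigma)\le\Delta$, then for each $c$ we have $\ip{c}{(\Sigma/V)c}\le\mu\|c\|^2$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
For $j<J$ we have $h_j>96$, so the subspaces are defined. Start from $\Sigma_0=\Sigma$ and $c_0=c$, and set
\[
\mu_j=4^j\mu,\quad \Sigma_{j+1}=\Sigma_j/V(h_j),\quad T_j=T_{\mu_j}(\Sigma_j),\quad T_j'=T_j/V(h_j),\quad c_{j+1}=T_j'c_j .
\]
By Eq.~\eqref{eq:commute}, $T_j'=T_{\mu_j}(\Sigma_{j+1})$. Say that round $j$ succeeds if
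\begin{equation}
\ip{c_j}{T_j'c_j}\le\tfrac1{16}\|c_j\|^2\qquad\text{and}\qquad\tr(T_jT_j')\le\tfrac1{16}\tr T_j .
\label{eq:success}
\end{equation}
Both $T_j$ and $c_j$ are determined by the earlier rounds. By Eq.~\eqref{eq:hyp} and Markov's inequality, the conditional probability of failure is at most $32\tr T_j/h_j$.

We first show that success reduces the effective dimension. An eigenvalue $\theta\in[0,1)$ of $T_j'$ corresponds to the eigenvalue $\theta/[\theta+4(1-\theta)]$ of $T_{j+1}$. By convexity of the reciprocal, this is at most $\theta^2+\theta/4$. Since $0\preceq T_j'\preceq T_j$, a successful round gives
\[
\tr T_{j+1}\le\tr(T_j'^2)+\tfrac14\tr T_j'\le\tr(T_jT_j')+\tfrac14\tr T_j\le\tfrac13\tr T_j .
\]
So $\tr T_j\le3^{-j}\Delta$ whenever all earlier rounds have succeeded. The probability that the first failure occurs in round $j$ is then at most $\frac16(2/3)^j$. Summing over $j$, all rounds succeed with probability at least $1/2$.

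Assume that they do. Equations~\eqref{eq:ridge} and~\eqref{eq:success} give
\[
\|c_j-c_{j+1}\|_{\Sigma_{j+1}}^2+\mu_j\|c_{j+1}\|^2\le\tfrac1{16}\mu_j\|c_j\|^2 .
\]
Hence $\|c_j\|\le4^{-j}\|c\|$. Since $\Sigma_J\preceq\Sigma_{j+1}$, we also have $\|c_j-c_{j+1}\|_{\Sigma_J}\le2^{-j-2}\sqrt\mu\,\|c\|$. Finally, $\tr T_J\le1/2$ implies $\Sigma_J\preceq\mu_J\Id$, so $\|c_J\|_{\Sigma_J}\le2^{-J}\sqrt\mu\,\|c\|$. The triangle inequality gives
\[
\|c\|_{\Sigma_J}\le\Big(\sum_{j<J}2^{-j-2}+2^{-J}\Big)\sqrt\mu\,\|c\|\le\sqrt\mu\,\|c\| ,
\]
and $\Sigma_J=\Sigma/V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $q=\lceil(\omega_\nu h)^{1/\nu}\rceil$ in Eq.~\eqref{eq:trace}. The span $V(h)$ of the resulting open channels satisfies Eq.~\eqref{eq:hyp}, and it uses at most $C_\nu Hh^{1-1/\nu}$ channels. Apply Lemma~\ref{lem:boost} with $\Delta=2M$. Since $\nu\ge2$, the channel counts are bounded by a geometric series, whose sum is at most $C_\nu HM^{1-1/\nu}$.

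For every $\mu>\tau_M/M$ we have $\tr T_\mu(\Sigma)\le M+\tau_M/\mu\le2M$. The law of $V$ does not depend on $\mu$, so letting $\mu$ decrease to $\tau_M/M$ proves Eq.~\eqref{eq:main} with probability at least $1/2$. Adding channels cannot increase the least-squares error. The union of $\lceil\log_2(1/\delta)\rceil$ independent families therefore fails with probability at most $\delta$.

For the tensor decomposition, let $\Sym$ be the orthogonal projector that symmetrises the $\nu$ slots at each $\eta$. Suppose first that $\Sym c=c$. The ordered eigenvalues of $\Sym\Sigma\Sym$ are at most those of $\Sigma$. Applying the first part to $\Sym\Sigma\Sym$ gives a sum $v$ of $K$ product tensors with
\[
\|c-\Sym v\|_\Sigma^2=\|c-v\|_{\Sym\Sigma\Sym}^2\le\|c\|^2\tau_M/M .
\]
The polarisation identity
\[
\Sym(w_1\otimes\dots\otimes w_\nu)=\frac1{2^{\nu-1}\nu!}\sum_{e_2,\dots,e_\nu=\pm1}e_2\cdots e_\nu\,(w_1+e_2w_2+\dots+e_\nu w_\nu)^{\otimes\nu}
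\]
writes $\Sym v$ as a tensor decomposition with $2^{\nu-1}K$ channels.

For $\nu\le3$, we can take the couplings to be the normalised integrals $\int\prod_tY_{l_t}^{m_t}$. These are unchanged by permuting the slots, so $\Sym x=x$. Replacing $c$ by $\Sym c$ then changes no prediction and does not increase $\|c\|$.
\end{proof}

The proof of Eq.~\eqref{eq:frozen} shows that $\lceil3^\nu h\rceil$ frozen Gaussian channels also satisfy Eq.~\eqref{eq:hyp}. The same argument therefore gives Eq.~\eqref{eq:main} with $C_\nu M\log(1/\delta)$ frozen channels.

\subsection{Uniform Error over All Environments}

Each neighbour contributes to $A_{am}$ for only one element $z$, and $|\CG^{\bm l\eta}_{\bm m}|\le1$. An environment with at most $N_{\rm nb}$ neighbours therefore satisfies
\begin{equation}
\|B\|\le\|B\|_1\le H\Big(N_{\rm nb}\sup_{\bm r}\sum_{nlm}|R_n(r)Y_l^m(\hat{\bm r})|\Big)^\nu ,
\label{eq:l1}
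\end{equation}
where the right-hand side does not depend on $S$. We also use Gaussian hypercontractivity~\cite{janson}: a polynomial $f$ of degree at most $2\nu$ in standard Gaussian variables satisfies $\|f\|_{L^p}\le(p-1)^\nu\|f\|_{L^2}$ for $p\ge2$.

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
By Eq.~\eqref{eq:l1}, it suffices to bound the largest entry of $c-\hat c$. Put $q=\lfloor(K/(H\kappa_\nu))^{1/(\nu-1)}\rfloor$. If $q<2$, then $K$ is bounded and $\hat c=0$ suffices.

Otherwise fix $\eta$, and obtain $c'$ from $c_\eta$ by deleting all entries of magnitude at most $q^{-\nu/2}\|c\|$. If none remain, put $\hat c_\eta=0$. At most $q^\nu$ entries can remain, and they involve at most $\nu q^\nu$ values of the index $a$. Apply Lemma~\ref{lem:nested} on those values only, and let $\hat c_\eta$ be $Q_\nu c'$, with all other weights zero.

The tensor $(Q_\nu-\Id)c'$ has $G\le(\nu q^\nu)^\nu$ entries. Each is a Gaussian polynomial of degree at most $2\nu$, with $L^2$ norm at most $\sqrt{\omega_\nu}\,q^{-\nu/2}\|c\|$. Taking $p=2+\log G$ gives
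\[
\E\|(Q_\nu-\Id)c'\|_\infty\le G^{1/p}(p-1)^\nu\sqrt{\omega_\nu}\,q^{-\nu/2}\|c\|\le C_\nu(\log q)^\nu q^{-\nu/2}\|c\| .
\]
For each $\eta$, choose a realisation that meets this bound. The deleted entries add at most $q^{-\nu/2}\|c\|$ to the error. We have used at most $H\kappa_\nu q^{\nu-1}\le K$ channels, and $q$ is of order $K^{1/(\nu-1)}$.
\end{proof}

\subsection{Alloy Environments and the Lower Bounds}

\paragraph{The environments.}
Choose $r_0>0$ with $\xi=R_1(r_0)Y_0^0\ne0$, and fix $\nu$ distinct sites $\bm r_1,\dots,\bm r_\nu$ at that radius. Site $s$ carries one of $D_s$ elements, labelled $(s,z_s)$, so that $S=\sum_sD_s$. There are $G=\prod_sD_s$ environments $\bm z=(z_1,\dots,z_\nu)$. Give each of them probability $G^{-\beta}$, and give the remaining probability to the isolated atom, for which $B=0$.

By Eq.~\eqref{eq:l1}, $\|B\|^2\le b$ for a constant $b$ independent of the $D_s$. Hence $\Sigma$ has rank at most $G$ and trace at most $bG^{1-\beta}$. For $M<G$ this gives $\tau_M\le b(M+1)^{1-\beta}$, and for $M\ge G$ it gives $\tau_M=0$. So Eq.~\eqref{eq:decay} holds.

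\paragraph{The targets.}
Let $F(\bm z)$ be any nonzero real array. Set $c_{\bm a1}=F(\bm z)/(\nu!\,\xi^\nu)$ whenever $\bm a$ is a permutation of the indices $((s,z_s),1,0)$, $s=1,\dots,\nu$. Set all other coefficients to zero, and take the coupling for $\bm l=\bm 0$ to be $1$. The feature $B_{\bm a1}$ equals $\xi^\nu$ on the environment $\bm z$ and vanishes on the others. Thus $c$ is symmetric, $\varphi=F$, and $\|c\|^2=\|F\|^2/(\nu!\,\xi^{2\nu})$. A model with values $\hat F(\bm z)$ has
\begin{equation}
\frac{\err}{\|c\|^2}=\nu!\,\xi^{2\nu}\,G^{-\beta}\,\frac{\|F-\hat F\|^2}{\|F\|^2}.
\label{eq:reduce}
\end{equation}
In each part of Theorem~\ref{thm:lower} we choose $F$ so that the last ratio is at least $1/4$.

\paragraph{The models.}
On these environments the embedded densities are
\[
\sum_{s=1}^\nu u^{tkl}_s(z_s)\,Y_l^m(\hat{\bm r}_s),\qquad u^{tkl}_s(z)=\sum_nW^{tk}_{(s,z)nl}R_n(r_0).
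\]
Multiplying out, every $K$-channel model has the form
\begin{equation}
\hat F(\bm z)=\sum_{k=1}^K\sum_{\bm l}\sum_{s_1,\dots,s_\nu}\alpha_{k\bm l\bm s}\prod_{t=1}^\nu u^{tkl_t}_{s_t}(z_{s_t}),
\label{eq:rank}
\end{equation}
with coefficients $\alpha$ independent of $\bm z$. Grouping the factors by site shows that each product is an array of rank at most one, including those in which a site is repeated. There are at most $\chi K$ products, where $\chi=[\nu(L+1)]^\nu$.

\paragraph{Proof of Theorem~\ref{thm:lower}(a).}
We use Warren's method of counting sign patterns~\cite{warren}. His theorem states that $G$ real polynomials of degree at most $\nu$ in $p\le G$ variables attain at most $(4e\nu G/p)^p$ sign vectors in $\{\pm1\}^G$.

Choose $\theta_0\in(0,1)$ such that $\theta\log(4e\nu/\theta)\le1/16$ for all $0<\theta\le\theta_0$. Set every $D_s$ equal to
\[
D=\big\lceil(\nu\chi K/\theta_0)^{1/(\nu-1)}\big\rceil .
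\]
The $G=D^\nu$ entries of a sum of $\chi K$ product arrays are polynomials of degree $\nu$ in $p=\nu D\chi K\le\theta_0G$ variables. They therefore attain at most $e^{G/16}$ sign vectors.

By Hoeffding's inequality, a uniformly random sign array differs from a given one in at most $G/4$ places with probability at most $e^{-G/8}$. So some $F\in\{\pm1\}^G$ differs from every attainable sign vector in more than $G/4$ places. Each such place contributes at least $1$ to $\|F-\hat F\|^2$. Hence $\|F-\hat F\|^2\ge\|F\|^2/4$ for every $\hat F$ of rank at most $\chi K$ with no zero entry. A small perturbation of the factors removes any zero entries, so by continuity the bound holds for every $\hat F$ of rank at most $\chi K$. Since $G=\mathcal O(K^{\nu/(\nu-1)})$, Eq.~\eqref{eq:reduce} proves (a).

\paragraph{Proof of Theorem~\ref{thm:lower}(b).}
Set every $D_s$ equal to $\lceil(8\chi K)^{1/\nu}\rceil$. Once the weights are frozen, Eq.~\eqref{eq:rank} confines $\hat F$ to a linear space of dimension at most $\chi K\le G/8$. If $W^{tk}_{znl}=U^{tk}_zV^{tk}_{nl}$, then $u^{tkl}_s(z)$ is $U^{tk}_{(s,z)}$ times a number independent of $z$. In that case $U$ alone determines such a space.

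Let $\Pi$ be the orthogonal projector onto this space. For a uniformly random sign array $F$, independent of the weights, $\E\|\Pi F\|^2\le G/8$. Some fixed $F$ therefore satisfies the same bound in expectation over the weights. By Markov's inequality, $\|\Pi F\|^2\le G/2$ with probability at least $3/4$. On that event, $\|F-\hat F\|^2\ge\|F\|^2/2$ for every admissible $\hat F$. Since $G=\mathcal O(K)$, Eq.~\eqref{eq:reduce} proves (b).

\paragraph{Proof of Theorem~\ref{thm:lower}(c).}
Put $D=1+\lceil(2K)^{1/(\nu-1)}\rceil$ and $\rho=(D-1)^{\nu-1}\ge2K$. Take $D_1=\rho+1$ and $D_2=\dots=D_\nu=D$. Now let $\Pi$ be the orthogonal projector onto arrays that have zero mean in each variable separately.

A model in the full product of the embedded channels is a linear combination of terms $\prod_tu^{k_t}_{s_t}(z_{s_t})$, where $u^k_s(z)=\sum_nW^k_{(s,z)n}R_n(r_0)$. The projector $\Pi$ annihilates every term that omits a site. In each remaining term, site $1$ occurs exactly once. View $\Pi\hat F$ as a matrix with rows indexed by $z_1$. Its columns lie in the span of the $K$ centred vectors $u^k_1$, so its rank is at most $K$.

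The range of $\Pi$ is the tensor product of two spaces of dimension $\rho$, one for $z_1$ and one for $(z_2,\dots,z_\nu)$. We can therefore choose $F=\Pi F$ with $\rho$ nonzero singular values, all equal to $1$. The Eckart--Young theorem gives
\[
\|F-\hat F\|^2\ge\|F-\Pi\hat F\|^2\ge\rho-K\ge\|F\|^2/2 .
\]
Since $G=(\rho+1)D^{\nu-1}=\mathcal O(K^2)$, Eq.~\eqref{eq:reduce} proves (c).\hfill$\square$

\end{document}
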